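\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\x}{\times}
\newcommand{\ar}{\stackrel{\bullet}{\rightarrow}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bCL}{\mathbf{CL}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\false}{\mathbf{0}}
\newcommand{\true}{\mathbf{1}}
\newcommand{\law}[1]{\par\smallskip\noindent{\sc #1.}}

\title{\bf A short proof of the equational properties\\
of the well-founded fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carayol and \'Esik determined which of the standard axioms of iteration
theories hold for the parametric well-founded fixed point operation over
complete lattices. We give a short proof of their result that assumes only
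the Knaster--Tarski theorem. Two of the valid laws are immediate from the
definition. The others, including the splitting of a triangular system of two
equations, follow from a single transfer rule. The counterexamples are all
built from negation and are all symmetric.
\end{abstract}

\section{Introduction}

The well-founded semantics \cite{VRS} assigns a model to every logic program
with negation. Approximation fixed point theory \cite{DMT} turns it into a
fixed point construction over an arbitrary complete lattice. One may then ask
how much of the usual calculus of least fixed points, as recorded in the axioms
of iteration theories \cite{BE}, is still available. Carayol and \'Esik
\cite{CE} proved that the fixed point, parameter, permutation and group
identities hold, as do the weak functorial implication and the triangular case
of the pairing identity. They also proved that the composition, squaring,
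pairing and double dagger identities fail. The triangular case goes back to
the splitting theorem of Vennekens, Gilis and Denecker \cite{VGD}.

The work in \cite{CE} lies in three separate proofs, for permutation,
triangular pairing and weak functoriality. Each computes the stable function
of a compound system, and each imports the corresponding law for least fixed
points, first for the order of the lattice and then for the precision order on
pairs.

In this paper, one transfer rule (Proposition~\ref{prop-transfer}) replaces
the three proofs and the laws they import. The point is to state the rule for
maps that preserve \emph{nonempty} suprema but may move the least element. It
then applies to permutations, diagonals and projections, and also to the
embeddings $x\mapsto(x,b)$. A triangular system is solved by transferring
along a projection and then along such an embedding. We use neither Beki\'c's
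lemma nor transfinite iteration.

The closest earlier rule that we know of is due to Bogaerts and Van den Broeck
\cite{BV} and concerns surjective maps preserving all suprema and infima. The
two lemmas behind our rule are variants of known facts. We prove both, and
discuss their origins in Remarks~\ref{rem-fusion} and~\ref{rem-transfer}.

\section{Complete lattices and bilattices}

The letters $A,B,C$ stand for complete lattices, and $0$ for the least element
of any of them. The only result that we quote is the Knaster--Tarski theorem
\cite{Tarski}: a monotonic function $\varphi:A\to A$ has a least fixed point
$\mu\varphi=\mu x.\varphi(x)$, and $\varphi(x)\leq x$ implies
$\mu\varphi\leq x$. In particular, $\mu\varphi$ depends monotonically on
$\varphi$.

A function $e:A\to B$ \emph{preserves nonempty suprema} if
$e(\bigvee X)=\bigvee e(X)$ for every nonempty $X\subseteq A$. Such a function
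is monotonic, but $e(0)$ need not be $0$.

\begin{lem}\label{lem-fusion}
Let $\varphi:A\to A$ and $\psi:B\to B$ be monotonic, and let $e:A\to B$
preserve nonempty suprema. Suppose that $e(0)\leq\mu\psi$, and that
$e(\varphi(x))=\psi(e(x))$ whenever $e(x)\leq\mu\psi$. Then
$e(\mu\varphi)=\mu\psi$.
\end{lem}

\begin{proof}
The set $\{x: e(x)\leq\mu\psi\}$ is nonempty, so it contains its supremum $m$.
Since $e(\varphi(m))=\psi(e(m))\leq\mu\psi$, we have $\varphi(m)\leq m$. Hence
$\mu\varphi\leq m$ and $e(\mu\varphi)\leq\mu\psi$. The hypothesis now applies
to $x=\mu\varphi$ and shows that $e(\mu\varphi)$ is a fixed point of $\psi$,
which gives the opposite inequality.
\end{proof}

\begin{remark}\label{rem-fusion}
When $e(0)=0$, this is the familiar fusion, or fixed point transfer, rule of
lattice theory and abstract interpretation, cf.\ \cite{CC,DP}.
\end{remark}

The \emph{bilattice} $\overline A$ is the set $A\x A$ with the precision order
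and the truth order:
\begin{align*}
(x,x')\leq_p(y,y') &\iff x\leq y \text{ and } x'\geq y',\\
(x,x')\leq_t(y,y') &\iff x\leq y \text{ and } x'\leq y'.
\end{align*}
We use $u,v,w$ for elements of bilattices. We identify $\overline{A\x B}$ with
$\overline A\x\overline B$ by regrouping $((x,y),(x',y'))$ as
$((x,x'),(y,y'))$, and likewise for more factors. This respects both orders.

\section{The category $\bCL$ and the identities}

We work in the category $\bCL$ of \cite{CE}. A morphism $f:A\ar B$ between
complete lattices is a $\leq_p$-monotonic function
$\overline A\to\overline B$. Writing $f(x,x')=(f_1(x,x'),f_2(x,x'))$, this
means that $f_1$ is monotonic in $x$ and anti-monotonic in $x'$, and the
reverse holds for $f_2$. No consistency or symmetry is assumed. We call $f$
\emph{symmetric} if $f_2(x,x')=f_1(x',x)$ for all $x,x'$. With the
identification above, composition, projections $\pi_i$, tupling
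$\langle f,g\rangle$ and products $f\x g$ are those of ordinary functions.

Any two monotonic functions $e_1,e_2:A\to B$ determine a morphism
\[
[e_1,e_2]:A\ar B,\qquad (x,x')\mapsto(e_1(x),e_2(x')).
\]
Let $[n]=\{1,\ldots,n\}$. A function $\rho:[m]\to[n]$ induces the map
$r(x_1,\ldots,x_n)=(x_{\rho(1)},\ldots,x_{\rho(m)})$ on a product of $n$
lattices. The morphism $[r,r]$ is called a \emph{base morphism} and is again
written $\rho$. Projections, permutations and the diagonals
$\Delta_n:A\ar A^n$ are examples. Since suprema in a product are taken
coordinatewise, $r$ preserves all suprema, including $0$.

The laws under study concern an operation sending each $f:A\x B\ar A$ to a
morphism $f^\ddag:B\ar A$. When $B$ has one element we omit it and regard
$f^\ddag$ as an element of $\overline A$.

\law{Fixed point identity} For $f:A\x B\ar A$,
\[ f^\ddag=f\circ\langle f^\ddag,\id_B\rangle. \]

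\law{Parameter identity} For $f:A\x B\ar A$ and $g:C\ar B$,
\[ (f\circ(\id_A\x g))^\ddag=f^\ddag\circ g. \]

\law{Permutation identity} For $f:A\x B\ar A$ with $A=A_1\x\cdots\x A_n$, and
a permutation $\rho$ of $[n]$,
\[ (\rho\circ f\circ(\rho^{-1}\x\id_B))^\ddag=\rho\circ f^\ddag. \]

\law{Weak functorial implication} For $f:A\x B\ar A$ and $g:A^n\x B\ar A^n$,
\[ g\circ(\Delta_n\x\id_B)=\Delta_n\circ f
   \quad\Longrightarrow\quad g^\ddag=\Delta_n\circ f^\ddag. \]

\law{Automaton and group identities} For $f:A^m\x B\ar A$ and
$\rho_1,\ldots,\rho_n:[m]\to[n]$,
\[ \langle f\circ(\rho_1\x\id_B),\ldots,f\circ(\rho_n\x\id_B)\rangle^\ddag
   =\Delta_n\circ(f\circ(\Delta_m\x\id_B))^\ddag. \]
This is the identity of the automaton that moves from state $i$ to state
$\rho_i(j)$ on the letter $j$. The identity of a group on $[n]$ is the case
$m=n$, $\rho_i(j)=i\cdot j$.

\law{Triangular pairing identity} For $f:A\x B\x C\ar A$ and $g:B\x C\ar B$,
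\[ \langle f,g\circ(\pi_2\x\id_C)\rangle^\ddag
   =\langle f^\ddag\circ\langle g^\ddag,\id_C\rangle,g^\ddag\rangle. \]

\law{Pairing identity} For $f:A\x B\x C\ar A$ and $g:A\x B\x C\ar B$,
\[ \langle f,g\rangle^\ddag
   =\langle f^\ddag\circ\langle h^\ddag,\id_C\rangle,h^\ddag\rangle,
   \quad\text{where } h=g\circ\langle f^\ddag,\id_{B\x C}\rangle. \]

\law{Composition identity} For $f:B\x C\ar A$ and $g:A\x C\ar B$,
\[ (f\circ\langle g,\pi_2\rangle)^\ddag
   =f\circ\langle(g\circ\langle f,\pi_2\rangle)^\ddag,\id_C\rangle. \]

\law{Squaring identity} For $f:A\ar A$,
\[ (f\circ f)^\ddag=f^\ddag. \]

\law{Double dagger identity} For $f:A\x A\x B\ar A$,
\[ f^{\ddag\ddag}=(f\circ(\Delta_2\x\id_B))^\ddag. \]

\section{Well-founded fixed points}

Let $f:A\ar A$. Following \cite{DMT,CE}, a pair $(x,x')$ is \emph{stable} if
\[ x=\mu z.f_1(z,x')\quad\text{and}\quad x'=\mu z.f_2(x,z), \]
and the \emph{well-founded fixed point} $f^\ddag$ is the $\leq_p$-least stable
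pair. The next lemma shows that it exists and expresses it in the order of $A$
alone. Put
\[ s_f(x)=\mu z.f_2(x,z),\qquad t_f(x)=f_1(x,s_f(x)). \]
The function $s_f$ is anti-monotonic, and therefore $t_f$ is monotonic.

\begin{lem}\label{lem-formula}
$f^\ddag=(a,s_f(a))$, where $a=\mu t_f$.
\end{lem}

\begin{proof}
If $(x,x')$ is stable, then $x'=s_f(x)$ and $t_f(x)=x$, so $a\leq x$ and
$s_f(a)\geq x'$. It remains to see that $(a,s_f(a))$ is stable, that is, that
$c=\mu z.f_1(z,s_f(a))$ equals $a$. Since $f_1(a,s_f(a))=a$, we have
$c\leq a$. Then $s_f(c)\geq s_f(a)$, so $t_f(c)\leq f_1(c,s_f(a))=c$, and
$a\leq c$.
\end{proof}

For $f:A\x B\ar A$, the parametric operation is defined by
\[ f^\ddag(v)=f(-,v)^\ddag,\qquad v\in\overline B. \]
This is a morphism $B\ar A$. Indeed, let $v\leq_p w$, $g=f(-,v)$ and
$h=f(-,w)$. Then $g_1\leq h_1$ and $g_2\geq h_2$, so $s_g\geq s_h$ and
$t_g\leq t_h$, and Lemma~\ref{lem-formula} gives $g^\ddag\leq_p h^\ddag$.

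The following theorem collects the propositions of Sections 6 and 7 of
\cite{CE}. It adds that the counterexample to the double dagger identity can be
chosen symmetric; the one given there is not.

\begin{thm}\label{thm-main}
Consider the parametric well-founded fixed point operation on $\bCL$.
\begin{enumerate}
\item[(i)] It satisfies the fixed point, parameter, permutation and triangular
pairing identities, the weak functorial implication, and the identities of all
finite automata and all finite groups.
\item[(ii)] It violates the composition, squaring, pairing and double dagger
identities, each already for symmetric morphisms. The composition identity
fails even in the case $(f\circ f)^\ddag=f\circ(f\circ f)^\ddag$.
\end{enumerate}
\end{thm}

The two parts are proved in Sections~\ref{sec-valid} and~\ref{sec-fail}, using
the following rule.

\begin{prop}[Transfer]\label{prop-transfer}
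Let $f:A\ar A$ and $g:B\ar B$, and let $e=[e_1,e_2]$, where $e_1,e_2:A\to B$
preserve nonempty suprema. If $e\circ f=g\circ e$ and $e(0,0)\leq_t g^\ddag$,
then $e(f^\ddag)=g^\ddag$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem-formula}, $f^\ddag=(a,s_f(a))$ and $g^\ddag=(b,s_g(b))$,
where $a=\mu t_f$ and $b=\mu t_g$. Take any $x$ with $e_1(x)\leq b$. Then
$e_2(0)\leq s_g(b)\leq s_g(e_1(x))$. Lemma~\ref{lem-fusion}, applied to
$f_2(x,-)$, $g_2(e_1(x),-)$ and $e_2$, therefore gives
\begin{equation}\label{eq-s}
e_2(s_f(x))=s_g(e_1(x)).
\end{equation}
Hence, for every such $x$,
\[ e_1(t_f(x))=g_1(e_1(x),e_2(s_f(x)))=t_g(e_1(x)). \]
As $e_1(0)\leq b$, Lemma~\ref{lem-fusion} also applies to $t_f$, $t_g$ and
$e_1$, and gives $e_1(a)=b$. Finally, (\ref{eq-s}) with $x=a$ reads
$e_2(s_f(a))=s_g(b)$.
\end{proof}

\begin{remark}\label{rem-transfer}
We claim no novelty for Lemma~\ref{lem-formula}. Taking an inner least fixed
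point in the upper component only is the idea of unfounded sets \cite{VRS}, put
in algebraic form by Denecker and Vennekens \cite{DV}. Passing to a monotonic
function of the lower component is the idea of Van Gelder's alternating fixed
point \cite{VG}.

Theorem 3.4 of \cite{BV} is the case of Proposition~\ref{prop-transfer} in
which $f$ is symmetric and $e_1=e_2$ is surjective and preserves all suprema
and infima. It is derived there from the transfinite well-founded inductions of
\cite{DV}. That case excludes the diagonals and the embeddings $x\mapsto(x,b)$
used below.
\end{remark}

\section{The valid identities}\label{sec-valid}

In this section we prove part (i) of Theorem~\ref{thm-main}.

\begin{prop}
The fixed point and parameter identities hold.
\end{prop}

\begin{proof}
A stable pair of $f(-,v)$ is a fixed point of $f(-,v)$, by the two equations
that define stability. Both sides of the parameter identity send $w$ to
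$f(-,g(w))^\ddag$.
\end{proof}

\begin{prop}\label{prop-base}
Let $f:A\x C\ar A$ and $g:B\x C\ar B$, and let $\rho:A\ar B$ be a base
morphism. If $g\circ(\rho\x\id_C)=\rho\circ f$, then
$g^\ddag=\rho\circ f^\ddag$.
\end{prop}

\begin{proof}
For each $w\in\overline C$, apply Proposition~\ref{prop-transfer} to $f(-,w)$,
$g(-,w)$ and $\rho$. The pair $\rho(0,0)=(0,0)$ is $\leq_t$-least, so the
required inequality holds.
\end{proof}

\begin{cor}
The permutation identity, the weak functorial implication and the automaton
and group identities hold.
\end{cor}

\begin{proof}
For the first, take $g=\rho\circ f\circ(\rho^{-1}\x\id)$. For the second, take
$\rho=\Delta_n$. Each automaton identity is the conclusion of a weak functorial
implication whose premise holds because $\rho_i\circ\Delta_n=\Delta_m$ for
all $i$.
\end{proof}

\begin{prop}\label{prop-triangular}
The triangular pairing identity holds.
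\end{prop}

\begin{proof}
Fix the parameter in $\overline C$ and drop it from the notation. We then have
$f:A\x B\ar A$, $g:B\ar B$ and $h(u,v)=(f(u,v),g(v))$, and must show that
$h^\ddag=(f^\ddag(g^\ddag),g^\ddag)$.

Since $\pi_2\circ h=g\circ\pi_2$, Proposition~\ref{prop-base} gives
$\pi_2(h^\ddag)=g^\ddag$. Thus the embedding $e(u)=(u,g^\ddag)$ satisfies
$e(0,0)\leq_t h^\ddag$. If $g^\ddag=(b,b')$, then $e=[e_1,e_2]$ with
$e_1(x)=(x,b)$ and $e_2(x)=(x,b')$, and these maps preserve nonempty suprema.
Moreover $e\circ f(-,g^\ddag)=h\circ e$, because $g(g^\ddag)=g^\ddag$. By
Proposition~\ref{prop-transfer}, $h^\ddag=e(f^\ddag(g^\ddag))$.
\end{proof}

\begin{remark}
The proofs of this identity in \cite{VGD,CE} decompose the stable function
$(x,x')\mapsto(\mu z.h_1(z,x'),\mu z.h_2(x,z))$. This takes some care, since
its components are not in general the stable functions of the components of
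$h$; see the discussion before Theorem 3.11 of \cite{VGD}. Those proofs also
describe all stable pairs of $h$, and \cite{VGD} allows any well-founded family
of strata. Theorem~\ref{thm-main} needs neither fact, and we do not reprove
them.
\end{remark}

\section{The identities that fail}\label{sec-fail}

We turn to part (ii). Let $\two$ be the lattice $\{0<1\}$, and in
$\overline\two$ write $\false=(0,0)$, $\true=(1,1)$ and $\bot=(0,1)$. Negation
is the morphism $\neg:\two\ar\two$ with $\neg(x,x')=(1-x',1-x)$. It is
symmetric, and so is everything obtained from it and the projections by
composition and tupling. Also $\neg\circ\neg=\id$.

We have $s_{\id}(x)=0$, $s_\neg(x)=1-x$ and $t_{\id}(x)=t_\neg(x)=x$. By
Lemma~\ref{lem-formula},
\[ \id^\ddag=\false,\qquad \neg^\ddag=\bot. \]

\begin{prop}
The squaring identity fails, and so does the instance
$(f\circ f)^\ddag=f\circ(f\circ f)^\ddag$ of the composition identity.
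\end{prop}

\begin{proof}
For $f=\neg$ we get $(f\circ f)^\ddag=\false$, whereas $f^\ddag=\bot$ and
$f\circ(f\circ f)^\ddag=\true$.
\end{proof}

\begin{prop}
The pairing and double dagger identities fail.
\end{prop}

\begin{proof}
Let $N(u,v)=(\neg v,\neg u)$. Since $N\circ\Delta_2=\Delta_2\circ\neg$,
Proposition~\ref{prop-base} gives $N^\ddag=(\bot,\bot)$. We show that either
identity would make a component of $N^\ddag$ equal to $\false$.

For pairing, write $N=\langle f,g\rangle$. The fixed point identity gives
$f^\ddag(v)=\neg v$, so $h=g\circ\langle f^\ddag,\id\rangle=\id$ and
$h^\ddag=\false$.

For double dagger, let $A=\two\x\two$ and define $k:A\x A\ar A$ by
\[ k((u,v),(w_1,w_2))=(\neg v,\neg w_1), \]
so that $k\circ\Delta_2=N$. The fixed point identity forces
$k^\ddag(w_1,w_2)=(w_1,\neg w_1)$. Thus $\pi_1\circ k^\ddag=\id\circ\pi_1$, and
Proposition~\ref{prop-base} gives $\pi_1(k^{\ddag\ddag})=\id^\ddag=\false$.
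\end{proof}

This completes the proof of Theorem~\ref{thm-main}.

\begin{remark}
The examples for squaring, composition and pairing are those of \cite{CE}. The
morphism $k$ distributes the variables of $N$ over two copies of $A$. This is
the standard device for deriving pairing from double dagger, see
\cite{BE} and \cite[Proposition 1]{EG}.
\end{remark}

\section{Conclusion}

Apart from two identities that hold by definition, the valid laws in the
theorem of Carayol and \'Esik have a common source. A pair of maps that
preserve nonempty suprema and commute with two given morphisms carries one
well-founded fixed point to the other, provided that it sends $(0,0)$ below the
latter in the truth order. The paper \cite{CE} also asks for a decision
procedure and an axiomatization for the set of all valid identities. We have
not addressed these questions.

\end{document}
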